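\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newcommand\K{{\mathbf K}}
\newcommand\Cp{{\mathbf C}}
\newcommand\I{{\mathbf I}}
\newcommand\ch{{\mathcal H}}
\newcommand\lea{<^+}
\newcommand\gea{>^+}
\newcommand\eqa{=^+}

\begin{document}
\title{A Sharp Extension of Chaitin's Incompleteness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein showed that a table $X$ listing the prefix complexities of $2^n$ distinct strings has, up to a logarithmic error, at least $n$ bits of information with the halting sequence. We prove that $X$, together with the single number $\K(X)$, yields the first $n$ bits of Chaitin's $\Omega$ with $O(1)$ bits of advice. The number $\K(X)$ cannot be omitted. We also remove the logarithmic error, and determine the least information of such a table to within an additive constant for every $n$. It exceeds $n$ by an amount that tends to infinity. The extraction of $\Omega$ and the lower bound $n-O(1)$ also hold for tables of plain complexity. For sound theories that bound $2^n$ prefix complexities from below with error at most $d$, they hold with $n-d-\K(d)$ in place of $n$, this number being supplied to the extraction algorithm.
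\end{abstract}

\section{Introduction}

By G\"odel's theorem, a consistent, recursively axiomatized system that contains elementary arithmetic leaves some true sentences unproved. Chaitin \cite{Cha74} located such sentences among the lower bounds on Kolmogorov complexity $\K$.

\medskip\noindent\textbf{Theorem. (Chaitin)} \textit{In such a system, the numbers $\ell$ for which some statement $\K(x)\geq\ell$ is provable are bounded.}\medskip

Indeed, a search through the proofs would otherwise produce a string of complexity at least $\ell$ from $O(\log\ell)$ bits. A system can still settle the complexities of any finite number of strings. Epstein \cite{Eps20} showed that doing so requires information about the halting sequence $\ch$, measured by $\I(x;\ch)=\K(x)-\K(x|\ch)$. Call a finite set of pairs $(x,\K(x))$ a \emph{table}.

\medskip\noindent\textbf{Theorem. (Epstein)} \textit{Every table $X$ of size $2^n$ has $\I(X;\ch)\geq n-O(\log n)$.}\medskip

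This leaves two questions. The first is which information about $\ch$ a table holds. Its strings can be arbitrarily long, so different tables might concern unrelated parts of $\ch$. We show that all tables of size $2^n$ hold the same $n$ bits, namely the prefix $\Omega[n]$ of the halting probability (Theorem \ref{thr:omega}).

\medskip\noindent\textbf{Theorem.} \textit{Every table $X$ of size $2^n$ has $\K(\Omega[n]\mid X,\K(X))=O(1)$.}\medskip

In fact one algorithm, given any $2^n$ values of $\K$ and the complexity of their list, decides which prefix-free programs of length at most $n-O(1)$ halt. If $\K(X)$ is withheld, then about $\log\K(X)$ bits of advice can be necessary (Theorem \ref{thr:sharp}).

The second question is how much information a table must hold. Let $\Omega_y$ be the halting probability with condition $y$, and let $\iota(n)=\min_{k\geq n}\I(k;\ch)$. Theorems \ref{thr:info} and \ref{thr:exact} give the answer.

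\medskip\noindent\textbf{Theorem.} \textit{The least value of $\I(X;\ch)$ over tables of size $2^n$ is}
\[
\min_{k\geq n}\ \I\big((k,\K(k),\Omega_{k,\K(k)}[n]);\ch\big)\pm O(1).
\]
\textit{It is at least $n+\iota(n)-O(1)$. The function $\iota$ tends to infinity, and up to a constant it is the largest nondecreasing function for which this bound holds.}\medskip

So the logarithmic loss is replaced by an unbounded, though very slow, gain. A similar gain appears in the number of bits of $\Omega$. Let $\alpha(n)=\min_{k\geq n}\K(k)$. Up to $O(\log\alpha(n))$ bits of advice, a table of size $2^n$ and its complexity give $n+\alpha(n)$ bits of $\Omega$, and that many bits let a randomized algorithm print such a table (Theorem \ref{thr:alpha}). For tables of plain complexity, a separate argument gives $\Omega[n]$ and the bound $n-O(1)$ (Theorem \ref{thr:plain}).

The results apply to formal systems that prove only approximate lower bounds. Let $F$ be an algorithm listing the lower bounds on $\K$ proved by a system as above, and suppose that for $2^n$ strings the bound is within $d$ of the truth. Epstein uses Levin's Independence Postulate \cite{Lev84,Lev13} in the form $\I(F;\ch)\leq\mathbf{Address}(F)+O(1)$, where $\mathbf{Address}(F)$ is the number of bits needed to locate $F$ in the physical world. Under that postulate, Theorem \ref{thr:info} gives
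\[
\mathbf{Address}(F)\geq n+\iota(n)-d-\K(d|\ch)-O(1).
\]
Theorem \ref{thr:omega} has a consequence that needs no postulate. If $d=0$ and $F$ is $m$ bits long, then $F$, $n$, and $\log m+O(1)$ bits of advice solve the halting problem up to length $n-O(1)$.

Among earlier results, Solovay proved that the halting programs of length at most $n+\K(n)$ give $\Omega[n]$ with constant advice \cite[Section 3.13]{DH10}. The logical strength of the complete table of plain complexities up to length $n$ was determined in \cite{BRSTV14}. Both results concern particular lists, whereas our strings are arbitrary. Levin \cite{Lev13} proved that an extension of the universal partial predicate to all $n$-bit inputs has nearly $n$ bits of information about a prefix of $\Omega$. He also explained, following remarks of Muchnik and Bienvenu, that unlocking this information takes the complexity of the extension. Our first theorem shows the same phenomenon for tables. Epstein remarks, without giving a bound, that his theorem extends to approximations.

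The difficulty of generating many incompressible strings was studied by Bienvenu and Porter \cite{BP16} and by Barmpalias and Zhang \cite{BZ24}. Lemma \ref{lmm:prune} below is the compression argument of \cite[Lemmas 2.4 and 4.2]{BZ24}, recast for theories; the method goes back to \cite{Lev13}. Our main step, Lemma \ref{lmm:key}, sums its bound against the increments of $\Omega$. This step is related to the tests timed by the halting problem in \cite[Section 3]{BZ24} and to the reweighting in \cite[Theorem 9]{BP24}.

\section{Conventions}

Strings, natural numbers, tuples and finite sets are identified by computable encodings. The length of $x$ is $\|x\|$, and logarithms are binary. The signs $\lea$, $\gea$, $\eqa$ mean $\leq$, $\geq$, $=$ up to an additive constant. Constants never depend on the table, the theory, or the numerical parameters.

Fix an optimal prefix-free machine $U_y(p)$ with condition $y$, and write $U$ when $y$ is empty. It defines $\K(x|y)$ and $\K(x)$. Complexity with oracle $\ch$ is $\K(x|\ch)$, and plain complexity is $\Cp(x)$. A program \emph{appears by stage $t$} if it has length at most $t$ and halts within $t$ steps. Restricting to such programs gives $\K_t$, which may be infinite. The \emph{weight} of a program $p$ is $2^{-\|p\|}$.

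We use the following standard facts \cite{DH10}:
\[
\K(x,y)\eqa\K(x)+\K(y|x,\K(x)),\qquad \K(x,\K(x))\eqa\K(x)\lea\|x\|+\K(\|x\|).
\]
The first is the chain rule. The coding theorem says that a nonnegative lower semicomputable function $\nu$ with bounded sum satisfies $\nu(x)=O(2^{-\K(x)})$. It also holds with conditions and with the oracle $\ch$.

Let $\Omega_y$ be the total weight of the halting programs of $U_y$, and $\Omega^t_y$ the weight of those that appear by stage $t$. We omit $y$ when it is empty. Each $\Omega_y$ is irrational. The first $n$ binary digits of $\rho\in(0,1)$ are denoted by $\rho[n]$, and $\K(\Omega[n])\gea n$. From $\Omega_y[n]$ and $y$ one computes a stage $t$ with $\Omega_y-\Omega_y^t<2^{-n}$. By any such stage, all halting programs of length at most $n$ have appeared. Conversely, for rational $q$ and $e\geq0$,
\begin{equation}\label{eq:digits}
0\leq\rho-q\leq2^{e-n}\quad\text{implies}\quad\K(\rho[n]\mid q,n)=O(e+1),
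\end{equation}
because it suffices to specify $\lfloor2^n\rho\rfloor-\lfloor2^nq\rfloor$.

A \emph{claim} is a pair $(x,\ell)$, read as $\K(x)\geq\ell$. A \emph{theory} is a string $F$ that encodes either a finite set of claims or an algorithm enumerating claims. Other strings count as theories with no claims. We write $(x,\ell)\in F$ for the claims of $F$, and $F_t$ for the finite set listed in $t$ steps. If $F$ is an explicit finite set, then $F_t=F$. A theory is \emph{sound} if all its claims are true. Thus a table is a sound theory. So is an algorithm listing the claims proved by a consistent system containing elementary arithmetic, since a false claim is refuted by a finite computation. A theory \emph{determines $2^n$ complexities within $d$} if it is sound and, for $2^n$ distinct strings $x$, it has a claim $(x,\ell)$ with $\ell\geq\K(x)-d$.

The next two lemmas are forms of Levin's conservation inequality and of the counting theorem of Miller and Yu. We include proofs of the versions we need.

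\begin{lmm}[cf.\ \cite{Lev84}]\label{lmm:cons}
For every string $y$ and nonempty set of strings $S$,
\[
\min_{z\in S}\I(z;\ch)\lea\I(y;\ch)-\log\sum_{z\in S}2^{-\K(z|y,\K(y))}.
\]
\end{lmm}
\begin{proof}
Since $\ch$ computes $\K$,
\[
\K(y,z|\ch)\lea\K(z|\ch)+\K(y|z,\K(z))\eqa\K(y,z)-\I(z;\ch).
\]
By the chain rule, $\I(z;\ch)-\K(z|y,\K(y))\lea\K(y)-\K(y,z|\ch)$. Exponentiate and sum over $z\in S$. The coding theorem gives $\sum_z2^{-\K(y,z|\ch)}=O(2^{-\K(y|\ch)})$, so the right side sums to $O(2^{\I(y;\ch)})$.
\end{proof}

Fix $c_0\geq0$ so that $v_k=k+\K(k)+c_0$ bounds $\K$ on $k$-bit strings, and put
\[
D(k,d)=\sum_{\|x\|=k}\max\{0,\ v_k-d-\K(x)\}.
\]
Define $D_t(k,d)$ in the same way with $\K_t(x)$ in place of $\K(x)$. These integers are computable from $(k,\K(k),d,t)$, and they increase to $D(k,d)$.

\begin{lmm}[cf.\ \cite{MY11}]\label{lmm:count}
$D(k,d)=O(2^{k-d-\K(d|k,\K(k))})$.
\end{lmm}
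\begin{proof}
Let $w=(k,\K(k))$, and let $N_i$ count the $k$-bit strings with $\K(x)=v_k-i$. For such a string, the chain rule gives
\[
\K(x,i|w)\lea\K(x,\K(x)|w)\eqa\K(x)-\K(k)\eqa k-i.
\]
Hence $N_i2^{i-k}=O(\sum_x2^{-\K(x,i|w)})=O(2^{-\K(i|w)})$. Also $\K(d|w)\lea\K(d+r|w)+2\log r$ for $r\geq1$. Therefore
\[
D(k,d)=\sum_{r\geq1}rN_{d+r}=O\Big(2^{k-d-\K(d|w)}\sum_{r\geq1}r^32^{-r}\Big).\qedhere
\]
\end{proof}

\section{Results}

If programs of large total weight all make the same claim, their weight can be spent on refuting it. The first lemma, which follows \cite{BZ24}, records this stage by stage.

\begin{lmm}\label{lmm:prune}
There are a constant $c$ and a computable sequence of finite sets $A_s$ of halting programs of $U$ with these properties.
\begin{enumerate}
\item[(a)] If $p$ appears by stage $s$ and $U(p)$ is sound, then $p\in A_s$.
\item[(b)] For every claim $(x,\ell)$, $\ \sum\{2^{-\|p\|}:p\in A_s,\ (x,\ell)\in U(p)_s\}\leq2^{c-\ell}$.
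\end{enumerate}
\end{lmm}
\begin{proof}
For each $c\geq1$, run the following process on an initially empty set $A$. At stage $s$, add the programs that first appear at that stage. While $A$ violates (b), choose the least violating claim $(x,\ell)$, permanently remove all programs counted in its sum, and pay $2^{c-\ell}$ to $x$. Only finitely many claims need to be examined, and each round removes a program. So the loop ends, and $A_s$ is the set that remains.

Let $\pi(x,c)$ be the total paid to $x$. Each payment is less than the weight removed with it, so $\sum_x\pi(x,c)\leq1$. Apply the coding theorem to $\sum_c\pi(x,c)/c^2$. Every claim $(x,\ell)$ chosen by process $c$ then satisfies
\[
\K(x)\leq\ell-c+2\log c+O(1),
\]
with a constant independent of $c$. Fix $c$ so large that the right side is less than $\ell$. Then every removed program outputs an unsound theory, which proves (a).
\end{proof}

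\begin{lmm}\label{lmm:key}
Let $\beta^s(y)\in[0,1]$ be a computable family of rationals, nondecreasing in $s$, with limit $\beta(y)$. There is a constant $b$, depending on this family, with these properties.
\begin{enumerate}
\item[(a)] If $F$ is sound and $\K_t(F)=\K(F)$, then
\[
\sum_{y=(x,\ell)\in F_t}2^{\ell-\K_t(y)}\big(\beta(y)-\beta^t(y)\big)\leq b.
\]
\item[(b)] From a table $X$ and $\K(X)$ one can compute $t$ with $\sum_{y\in X}(\beta(y)-\beta^t(y))\leq b$.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $\Delta_s(y)=\beta^{s+1}(y)-\beta^s(y)$. With the sets of Lemma \ref{lmm:prune}, define for every string $F$
\[
\nu(F)=\sum_s\ \sum_{\substack{p\in A_s\\U(p)=F}}2^{-\|p\|}\sum_{y=(x,\ell)\in F_s}2^{\ell-\K_s(y)}\Delta_s(y).
\]
The terms are computable and nonnegative, so $\nu$ is lower semicomputable. Sum over $F$, and for each $y$ and $s$ apply Lemma \ref{lmm:prune}(b) to the sum over $p$. This gives
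\[
\sum_F\nu(F)\leq2^c\sum_y\sum_s2^{-\K_s(y)}\Delta_s(y)\leq2^c\sum_y2^{-\K(y)}\leq2^c.
\]
Thus $\nu(F)=O(2^{-\K(F)})$.

Now let $F$ and $t$ be as in (a). A shortest program for $F$ belongs to $A_s$ for all $s\geq t$. Keeping only this program, these stages, and the claims in $F_t$, we get
\[
\nu(F)\geq2^{-\K(F)}\sum_{y=(x,\ell)\in F_t}2^{\ell-\K_t(y)}\sum_{s\geq t}\Delta_s(y).
\]
The last sum is $\beta(y)-\beta^t(y)$, and (a) follows.

For (b), fix $a$ with $\K(x,\K(x))\leq\K(x)+a$ for all $x$. Search for $t$ such that $\K_t(X)=\K(X)$ and $\K_t(x,\ell)\leq\ell+a$ for all $(x,\ell)\in X$. Apply (a), and enlarge $b$ by the factor $2^a$.
\end{proof}

Define the \emph{strength} of a theory, which may be infinite, by
\[
W(F)=\sum_{(x,\ell)\in F}2^{\ell-\K(x,\ell)}.
\]

\begin{thr}\label{thr:omega}
There is an algorithm that, given a sound theory $F$, the number $\K(F)$, and an integer $k$ with $W(F)>2^k$, returns a stage $t$ with $\Omega-\Omega^t=O(2^{-k})$. Moreover:
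\begin{enumerate}
\item[(a)] Every table $X$ of size $2^n$ has $\K(\Omega[n]\mid X,\K(X))=O(1)$.
\item[(b)] If $F$ determines $2^n$ complexities within $d$, and $k=n-d-\K(d)\geq0$, then
\[
\K(\Omega[k]\mid F,\K(F),k)=O(1).
\]
\end{enumerate}
\end{thr}
\begin{proof}
The sums $\sum_{(x,\ell)\in F_t}2^{\ell-\K_t(x,\ell)}$ are computable and increase to $W(F)$. Wait until the sum exceeds $2^k$ and $\K_t(F)=\K(F)$. Lemma \ref{lmm:key}(a), with $\beta^s(y)=\Omega^s$ for all $y$, gives $\Omega-\Omega^t\leq b2^{-k}$.

Consider a claim with $\ell=\K(x)-e$, where $0\leq e\leq d$. It is computable from $(x,\K(x))$, $d$ and $d-e$. Since $\K(d-e)\lea d-e$,
\[
\K(x,\ell)\lea\K(x)+\K(d)+d-e=\ell+d+\K(d).
\]
So there is a constant $a$ such that $W(F)>2^{n-d-\K(d)-a}$ whenever $F$ determines $2^n$ complexities within $d$. Running the algorithm with this exponent and using \eqref{eq:digits} proves (b). The same argument with $d=0$ proves (a), since $n$ is computable from $X$.
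\end{proof}

The next theorem bounds the information of a theory by adding up contributions from its claims. Recall that $\iota(n)=\min_{k\geq n}\I(k;\ch)$.

\begin{thr}\label{thr:info}
Every sound theory $F$ satisfies
\begin{equation}\label{eq:info}
\log\sum_{(x,\ell)\in F}2^{\ell-\K(x,\ell|\ch)}\lea\I(F;\ch).
\end{equation}
If $F$ determines $2^n$ complexities within $d$, then $n+\iota(n)-d-\K(d|\ch)\lea\I(F;\ch)$. For a table $X$ of size $2^n$,
\[
n+\iota(n)\lea\log\sum_{(x,\ell)\in X}2^{\I(x;\ch)}\lea\I(X;\ch).
\]
\end{thr}
\begin{proof}
Letting $s$ tend to infinity in Lemma \ref{lmm:prune} shows that, for each claim $(x,\ell)$,
\[
\sum\{2^{-\K(F)}:F\text{ is sound and }(x,\ell)\in F\}\leq2^{c-\ell}.
\]
Put $\nu(F)=2^{-\K(F)}\sum_{(x,\ell)\in F}2^{\ell-\K(x,\ell|\ch)}$ if $F$ is sound, and $\nu(F)=0$ otherwise. Exchanging the sums gives $\sum_F\nu(F)\leq2^c$. The unsound theories are enumerable, so $\ch$ decides soundness, and $\nu$ is lower semicomputable from $\ch$. Hence $\nu(F)=O(2^{-\K(F|\ch)})$, which is \eqref{eq:info}.

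If $\ell=\K(x)-e$ with $0\leq e\leq d$, then $\K(x,\ell|\ch)\lea\K(x|\ch)+\K(d|\ch)+d-e$. Therefore
\[
\ell-\K(x,\ell|\ch)\gea\I(x;\ch)-d-\K(d|\ch).
\]
Among $2^n$ distinct strings, read as numbers, at most $n\leq2^{n-1}$ are less than $n$. All the others have $\I(x;\ch)\geq\iota(n)$. The remaining statements follow.
\end{proof}

For the converse results we need a way to generate tables.

\begin{lmm}\label{lmm:sample}
There is a constant $c$ such that, for $k\geq n$, a randomized algorithm given $(n,k,\K(k))$ and $\Omega_{k,\K(k)}[n+c]$ outputs a table of size $2^n$ with probability at least $1/2$. Another algorithm does the same given $(n,k,\K(k))$ and $\Omega[n+\K(k)+c]$.
\end{lmm}
\begin{proof}
Let $y=(k,\K(k))$. For a $k$-bit string $x$, let $t_x$ be the first stage with $\K_{t_x}(x)=\K(x)$. The triple $(k,x,t_x)$ is computable from $(x,\K(x))$, so its complexity is $\lea k+\K(k)$. By the chain rule there is a constant $a$ with
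\[
\K(x,t_x|y)\leq k+a,\qquad\K(x,t_x)\leq k+\K(k)+a.
\]
Let $c=a+1$. The first algorithm finds $s$ with $\Omega_y-\Omega_y^s<2^{-n-c}$. Each pair $(x,t_x)$ has a program of weight at least $2^{-k-a}$. So all but at most $2^{k-n-1}$ of these pairs are output by programs of $U_y$ that appear by stage $s$.

Let $t$ be the largest second component of any pair output by these programs. Then $\K_t(x)=\K(x)$ for all but a fraction $2^{-n-1}$ of the $k$-bit strings. Choose a uniformly random set of $2^n$ strings of length $k$, and output the pairs $(x,\K_t(x))$. By the union bound, all are correct with probability at least $1/2$.

The second algorithm does the same with $U$ in place of $U_y$. The weight not yet seen and the guaranteed weight of each pair are both multiplied by $2^{-\K(k)}$.
\end{proof}

Let $M(n)$ be the least value of $\I(X;\ch)$ over tables of size $2^n$, and let
\[
Z(k,n)=\big(k,\ \K(k),\ \Omega_{k,\K(k)}[n]\big).
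\]

\begin{thr}\label{thr:exact}
For all $n$,
\[
M(n)\eqa\min_{k\geq n}\I(Z(k,n);\ch)\qquad\text{and}\qquad n+\iota(n)\lea M(n)\lea n+\I(n;\ch).
\]
The function $\iota$ tends to infinity. Every nondecreasing $g$ with $n+g(n)\lea M(n)$ satisfies $g(n)\lea\iota(n)$.
\end{thr}
\begin{proof}
Let $k\geq n$. Given $Z(k,n)$, guess $c$ further digits at random and run the first algorithm of Lemma \ref{lmm:sample}. This produces a table of size $2^n$ with probability at least $2^{-c-1}$. By the coding theorem, the sum of $2^{-\K(X|Z(k,n))}$ over such tables is at least a positive constant. Lemma \ref{lmm:cons} gives $M(n)\lea\I(Z(k,n);\ch)$.

Conversely, let $X$ be a table of size $2^n$. Apply Lemma \ref{lmm:key}(b) with $\beta^s(y)=\Omega_y^s$. From $(X,\K(X))$ we obtain $t$ with
\[
\sum_{y\in X}(\Omega_y-\Omega_y^t)\leq b.
\]
At least three quarters of the entries $y=(k,\K(k))$ have $\Omega_y-\Omega_y^t\leq4b2^{-n}$, and at least half have $k\geq n$. Let $S$ consist of the triples $Z(k,n)$ for the entries with both properties, so that $|S|\geq2^{n-2}$. Given $(X,\K(X))$, a member of $S$ is described by the $n$-bit position of its entry and, by \eqref{eq:digits}, $O(1)$ further bits. Hence $\sum_{z\in S}2^{-\K(z|X,\K(X))}$ is at least a positive constant. By Lemma \ref{lmm:cons}, some $k\geq n$ has $\I(Z(k,n);\ch)\lea\I(X;\ch)$. This proves the formula for $M(n)$.

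The bound $n+\iota(n)\lea M(n)$ is in Theorem \ref{thr:info}. For the upper bound take $k=n$, and note that $\K(Z(n,n))\lea\K(n)+n$ and $\K(Z(n,n)|\ch)\gea\K(n|\ch)$.

The oracle $\ch$ computes both $\K$ and the real $\sum_k2^{-\K(k)}$. So it computes numbers $k_j$ with $\sum_{k\geq k_j}2^{-\K(k)}\leq4^{-j}$. The function $k\mapsto2^{-\K(k)}\sum\{2^j:k_j\leq k\}$ is lower semicomputable from $\ch$ and has sum at most $2$. Thus $\I(k;\ch)\gea j$ for $k\geq k_j$, and $\iota$ tends to infinity.

Finally, given $n$, choose $k\geq n$ with $\I(k;\ch)=\iota(n)$. Then $g(n)\leq g(k)\lea M(k)-k\lea\iota(n)$.
\end{proof}

The cost of a table can also be stated in bits of the unconditional $\Omega$. We use Solovay's function $\alpha(n)=\min_{k\geq n}\K(k)$, which tends to infinity more slowly than every computable, nondecreasing, unbounded function.

\begin{thr}\label{thr:alpha}
Every table $X$ of size $2^n$ has
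\[
\K\big(\Omega[n+\alpha(n)]\mid X,\K(X)\big)=O(\log(\alpha(n)+1)).
\]
Conversely, for some constant $c$, a randomized algorithm given $n$ and $\Omega[n+\alpha(n)+c]$ outputs a table of size $2^n$ with probability at least $1/2$.
\end{thr}
\begin{proof}
For the first statement we may assume that $n$ is large. For $j\geq1$, let $s_j$ be the stage computed from $\Omega[j]$ with $\Omega-\Omega^{s_j}<2^{-j}$. Then $\K(s_j)\leq j+2\log j+a$ for an integer constant $a\geq0$. Take $j=\alpha(n)-\lceil2\log\alpha(n)\rceil-a-1$. Since $\K(s_j)<\alpha(n)$, we have $s_j<n$, and so $\Omega-\Omega^n<2^{-j}$.

Reading $x$ as a number, define
\[
\beta^s(x,\ell)=\sum_{i\geq1}\frac{\min\{1,\ 2^i(\Omega^{\max\{s,x\}}-\Omega^x)\}}{i(i+1)}.
\]
These are computable rationals in $[0,1]$, because the numerators are either all $0$ or eventually $1$. Each term is nondecreasing in $s$. Compute $t$ from $(X,\K(X))$ by Lemma \ref{lmm:key}(b), and increase it to exceed every $x$ in the table. For an entry $y=(x,\ell)$ with $x\geq n$, the numerator with $i=j$ stays below $1$. Hence
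\[
\beta(y)-\beta^t(y)\geq\frac{2^j(\Omega-\Omega^t)}{j(j+1)}.
\]
There are at least $2^{n-1}$ such entries, so
\[
\Omega-\Omega^t=O(j^22^{-n-j})\leq2^{-n-\alpha(n)+O(\log\alpha(n))}.
\]
Specify $\alpha(n)$ with $O(\log\alpha(n))$ bits and apply \eqref{eq:digits}.

For the converse, $n$ and the length of the given prefix determine $\alpha(n)$. Search for a program of length $\alpha(n)$ that outputs some $k\geq n$. Then $\K(k)=\alpha(n)$, and the second algorithm of Lemma \ref{lmm:sample} applies.
\end{proof}

We next show that inequality \eqref{eq:info} is attained at every accuracy $d\leq n$, and that the condition $\K(X)$ in Theorem \ref{thr:omega} is needed.

\begin{thr}\label{thr:sharp}
Let $n\geq2$.
\begin{enumerate}
\item[(a)] For each $d\leq n$, some theory $F$ determines $2^n$ complexities within $d$ and makes both sides of \eqref{eq:info} equal to $n-d+\K(n)-\K(n,d|\ch)\pm O(1)$.
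\item[(b)] For each $j\leq n$, some table $X$ of size $2^n$ has
\[
\K(X)\leq2^{j+1}+n+O(\log n)\qquad\text{and}\qquad\K(\Omega[n]\mid X)=j\pm O(\log n).
\]
\end{enumerate}
\end{thr}
\begin{proof}
(a) Let $w=(n,\K(n))$. Let $F$ be the algorithm, with $(w,d,D(n,d))$ written into its text, that waits for $D_t(n,d)=D(n,d)$ and then lists $(x,\min\{\K_t(x),v_n-d\})$ for all $n$-bit $x$. At that stage each minimum equals $\min\{\K(x),v_n-d\}$. So $F$ determines these $2^n$ complexities within $d$.

To describe $F$, give a shortest program for $n$, a shortest program for $d$ given $w$, and then $D(n,d)$. By Lemma \ref{lmm:count}, the last item fits in $\max\{0,n-d-\K(d|w)\}+O(1)$ bits, and this length is known from the first two items. Since $\K(d|w)\lea\K(n-d)\lea n-d$, we get $\K(F)\lea\K(n)+n-d$. Also $\K(F|\ch)\gea\K(n,d|\ch)$. Thus the right side of \eqref{eq:info} is at most the stated value.

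Since $D(n,0)=O(2^n)$, at least half of the $n$-bit strings have $\K(x)\gea v_n$. Their claims satisfy $\ell\gea n+\K(n)-d$ and $\K(x,\ell|\ch)\lea n+\K(n,d|\ch)$. So the left side of \eqref{eq:info} is at least the stated value.

(b) Let $k=n+1$ and $D=D(k,0)=O(2^n)$. The tuple $w=(n,j,\K(k),\lfloor D/2^j\rfloor)$ has $\K(w)\leq n-j+O(\log n)$. From $w$, find the first $t$ with $D_t(k,0)\geq2^j\lfloor D/2^j\rfloor$, and put $f(x)=\min\{\K_t(x),v_k\}$ for $k$-bit $x$. Then $f\geq\K$, and the two functions differ on fewer than $2^j$ strings.

Split the $k$-bit strings into $2^{j+1}$ consecutive blocks of size $2^{n-j}$. A \emph{candidate} is the graph of $f$ on a union of $2^j$ blocks. Each candidate has complexity $\lea\K(w)+2^{j+1}$. The set $\mathcal T$ of candidates that are tables is nonempty, and the other candidates can be enumerated from $w$.

We now use a finite version of the compactness argument for the low for $\Omega$ basis theorem \cite{DHMN05}. Let $\nu_s(z|w)$ be the minimum of $2^{-\K_s(z|X)}$ over the candidates $X$ not refuted by stage $s$. It is nondecreasing in $s$, and its sum over $z$ is at most $1$. (For an incorrect $w$, stop the approximation if no candidate is left.) For our $w$, its limit is $\min_{X\in\mathcal T}2^{-\K(z|X)}$. By the coding theorem with $z=\Omega[n]$, some $X\in\mathcal T$ has
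\[
\K(\Omega[n]\mid X)\gea\K(\Omega[n]\mid w)\gea n-\K(w)\geq j-O(\log n).
\]
In the other direction, Theorem \ref{thr:omega} gives $\K(\Omega[n]\mid X)\lea\K(\K(X))\leq j+O(\log n)$.
\end{proof}

Lemma \ref{lmm:key} relies on $\sum_y2^{-\K(y)}\leq1$, which fails for plain complexity. In that setting each complexity level has its own supply of short descriptions. The last proof uses a clock to draw on all these supplies at the same relative rate.

\begin{thr}\label{thr:plain}
Every set $X$ of $2^n$ pairs $(x,\Cp(x))$ satisfies
\[
\K(\Omega[n]\mid X,\K(X))=O(1)\qquad\text{and}\qquad n\lea\I(X;\ch).
\]
\end{thr}
\begin{proof}
Assume $n\geq1$, and call such a set a plain table. Enumerate without repetition the programs $q_1,q_2,\dots$ of $U$ whose output is, for some $n\geq1$, a set of $2^n$ pairs $(x,\ell)$ with distinct $x$ and $\Cp(x)\leq\ell$. Fewer than $2^{n-1}$ strings have $\Cp(x)<n-1$. So for such a program $q$ we may let $Y(q)$ consist of the first $2^{n-1}$ of its pairs with $\ell\geq n-1$. Call $\ell$ the \emph{level} of a pair, and let $Y_\ell(q)$ be the part of $Y(q)$ at level $\ell$. Then
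\begin{equation}\label{eq:levels}
\sum_\ell|Y_\ell(q)|2^{-\ell}\leq1.
\end{equation}

For each $c\geq1$, run the following process. It keeps a set $A$ of programs, initially empty, and a clock $\tau$, initially $0$. Write $g_\ell=\sum_{q\in A}2^{-\|q\|}|Y_\ell(q)|$. A \emph{strike} at level $\ell$ chooses the least $x$ maximizing the weight of $\{q\in A:(x,\ell)\in Y(q)\}$, and permanently removes these programs. Fewer than $2^{\ell+1}$ strings occur at level $\ell$, so the weight removed is at least $2^{-\ell-1}g_\ell$.

At stage $s$, add $q_s$ to $A$, and let $L$ be the largest level in $Y(q_1),\dots,Y(q_s)$. While $\sum_\ell g_\ell>2^c$, repeat these two steps.
\begin{enumerate}
\item Increase $\tau$ by $2^{-L}$.
\item For $\ell=0,\dots,L$ in turn, strike at level $\ell$ if $g_\ell>0$ and $\tau$ is a multiple of $2^{-\ell}$.
\end{enumerate}
Since $L$ never decreases, $\tau$ is always a multiple of $2^{-L}$.

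We claim that $\tau\leq3\cdot2^{-c}$ throughout. Stop the process after any pass through the loop. Let $\lambda(q)$ be the clock time that $q$ has spent in $A$, and let $r_\ell(q)$ count the strikes at level $\ell$ that began with $q\in A$. If $Y_\ell(q)$ is nonempty, such a strike occurred at every multiple of $2^{-\ell}$ strictly inside the time interval that $q$ spent in $A$. Hence $\lambda(q)\leq(r_\ell(q)+1)2^{-\ell}$. The clock moves only when $\sum_\ell g_\ell>2^c$. Using \eqref{eq:levels},
\begin{align*}
2^c\tau&\leq\sum_q2^{-\|q\|}\sum_\ell|Y_\ell(q)|\,\lambda(q)\\
&\leq1+\sum_\ell2^{-\ell}\sum_q2^{-\|q\|}|Y_\ell(q)|\,r_\ell(q)
=1+\sum_{\text{strikes}}2^{-\ell}g_\ell\leq3.
\end{align*}
In the last sum, $\ell$ is the level of the strike and $g_\ell$ is taken just before it. The final inequality holds because the total weight removed is at most $1$. This proves the claim. In particular, the loop ends at every stage. Let $A_s$ be the set left after stage $s$.

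By the claim, there are fewer than $2^{\ell-c+2}$ strikes at level $\ell$. The string $x$ chosen in one of them is described by a self-delimiting code for $c$, followed by the number of the strike written in exactly $\ell-c+2$ bits. The length of the second part reveals $\ell$. Thus $\Cp(x)\leq\ell-c+2\log c+O(1)$, with a constant independent of $c$. Fix $c$ so that this is less than $\ell$. Then no program for a plain table is ever removed, and for all $s$,
\begin{equation}\label{eq:plain}
\sum_{q\in A_s}2^{-\|q\|}\,|U(q)|\leq2^{c+1},
\end{equation}
where $|U(q)|$ is the number of pairs that $q$ outputs.

Letting $s$ tend to infinity shows that $|X|2^{-\K(X)}$ has sum at most $2^{c+1}$ over plain tables. This function and the set of plain tables are computable from $\ch$. The coding theorem gives $n\lea\I(X;\ch)$.

Also by \eqref{eq:plain}, the lower semicomputable function
\[
\nu(X)=\sum_{s\geq1}(\Omega^{s+1}-\Omega^s)\sum_{q\in A_s,\ U(q)=X}2^{-\|q\|}\,|X|
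\]
has sum at most $2^{c+1}$. Given a plain table $X$ of size $2^n$ and $\K(X)$, find $t$ with $U(q_t)=X$ and $\|q_t\|=\K(X)$. Then $q_t\in A_s$ for all $s\geq t$, so
\[
2^{n-\K(X)}(\Omega-\Omega^t)\leq\nu(X)=O(2^{-\K(X)}).
\]
Hence $\Omega-\Omega^t=O(2^{-n})$, and \eqref{eq:digits} completes the proof.
\end{proof}

\end{document}
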